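\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\aUC}{\mathrm{a\text{-}UC}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Sample Complexity of Convex and Weakly Convex\\ Stochastic Optimization with Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to minimize an expected $1$-Lipschitz loss over the integer points of a Euclidean ball of radius $R$ in $\R^d$, as a function of how far the losses are from convex. Let $s=\min\{d,\lfloor R^2\rfloor\}$ and $H=s\log(ed/s)$. For arbitrary Lipschitz losses, Cheng, Zheng, Molinaro and Basu proved the rate $\Theta(R^2H/\eps^2)$. We prove the following, stated here for constant confidence and small $\eps$.
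\begin{enumerate}
\item For convex losses the rate is $\Theta((R^2+Rs^{3/2})/\eps^2)$, which is $O(R^4/\eps^2)$ in every dimension. The rate of empirical risk minimization has the additional term $RH/\eps$.
\item For $\rho$-weakly convex losses both rates gain the term $R\min\{R,\rho R^2\}H/\eps^2$. The earlier rate is the special case $\rho\ge1/R$.
\item For convex losses with $n\le R^2$ integer variables and any number of continuous variables, the rate is $\Theta((R^2+Rn^{3/2})/\eps^2)$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Consider the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in X}F_D(x):=\E_{z\sim D}[f(x;z)].
\end{equation}
The feasible set $X\subseteq\R^d$ and the loss map $f$ are known, while $D$ is seen only through independent samples. The sample complexity is the number of samples needed to find a feasible $\eps$-optimal point with probability $1-\delta$.

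Cheng, Zheng, Molinaro and Basu~\cite{CZMB} asked how integrality constraints affect this number. For $\ell_\infty$-Lipschitz losses on a box they found that linear losses are already as hard as any, so convexity cannot help. The Euclidean case is different. For $R\ge1$ let
\begin{equation}\label{eq:notation}
B:=\{x\in\R^d:\|x\|_2\le R\},\quad X:=B\cap\Z^d,\quad
s:=\min\{d,\lfloor R^2\rfloor\},\quad H:=s\log\frac{ed}{s}.
\end{equation}
Their Theorem~4.2 shows that for $1$-Lipschitz losses the sample complexity over $X$ is
\begin{equation}\label{eq:old}
\Theta\Big(\frac{R^2}{\eps^2}\Big(H+\log\frac1\delta\Big)\Big).
\end{equation}
The lower bound is built from nonconvex losses. For convex losses over $B$, on the other hand, $O(R^2\log(1/\delta)/\eps^2)$ samples suffice~\cite{NJLS,SSSS}. These results leave a gap of a factor $H$ for convex integer optimization. We close this gap, and we find the rate at every degree of nonconvexity between the two cases.

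\begin{table}[htbp]
\centering
\caption{Sample complexity over $X=B\cap\Z^d$ for $1$-Lipschitz losses, up to absolute constants.}\label{tab:results}
\smallskip
\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{@{}lccc@{}}
\toprule
Losses & Any algorithm & ERM & Anchored UC\\
\midrule
Arbitrary~\cite{CZMB} & $\dfrac{R^2(H+L)}{\eps^2}$ & $\dfrac{R^2(H+L)}{\eps^2}$ & $\dfrac{R^2(H+L)}{\eps^2}$\\
Convex & $\dfrac{R^2L+Rs^{3/2}}{\eps^2}$ & $\dfrac{R^2L+Rs^{3/2}}{\eps^2}+\dfrac{RH}{\eps}$ & $\dfrac{R^2(H+L)}{\eps^2}$\\
$\rho$-weakly convex & $\dfrac{R^2L+Rs^{3/2}+R\beta H}{\eps^2}$ & $\dfrac{R^2L+Rs^{3/2}+R\beta H}{\eps^2}$ & $\dfrac{R^2(H+L)}{\eps^2}$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.92\linewidth}
Here $L=\log(1/\delta)$ and $\beta=\min\{R,\rho R^2\}$. The table assumes $\eps\le c_0\sqrt s$, and its last row also assumes $\eps\le c_0\beta$, for an absolute constant $c_0$. Section~\ref{sec:integer} treats larger $\eps$ as well.
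\end{minipage}
\end{table}

\subsection{Contributions and relation to earlier work}

As in~\cite{CZMB}, we consider three sample complexities: that of the best algorithm, that of empirical risk minimization (ERM), and that of anchored uniform convergence (UC). Table~\ref{tab:results} lists the rates.

\paragraph{Convex losses.}
The optimal rate is $(R^2\log(1/\delta)+Rs^{3/2})/\eps^2$. At constant confidence this improves on~\eqref{eq:old} by a factor of order $\min\{d,R/\sqrt d\}$ when $R^2\ge d$. When $R^2<d$ it removes the dependence on $d$ altogether, although the covering numbers of $X$ grow without bound with $d$. ERM does not have this dimension-free behavior under any rule for breaking ties. The three sample complexities, which coincide in~\eqref{eq:old}, are therefore all different.

The same result gives the statistical cost of integrality for convex losses. At constant confidence, the integer problem needs a factor of order $1+s^{3/2}/R$ more samples than its continuous relaxation. This factor is of order $d$ at $R=\sqrt d$, and it is bounded once $R\ge d^{3/2}$.

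\paragraph{Weakly convex losses.}
A function is $\rho$-weakly convex if adding $\frac\rho2\|x\|_2^2$ makes it convex. Our main theorems cover every $\rho\in[0,\infty]$, where $\rho=\infty$ is the class studied in~\cite{CZMB}. They contain~\eqref{eq:old} as a special case, and they show that its lower bound already holds for $\rho=1/R$.

\paragraph{Mixed-integer feasible sets.}
Suppose that only $n\le R^2$ of the variables must be integers and that the losses are convex. We show that for small $\eps$ the continuous variables cost nothing: the rate is that of the pure integer problem in dimension $n$.

\paragraph{Related work.}
The closest work is~\cite{CZMB}. We know of no earlier bound that improves on~\eqref{eq:old} for convex losses over $X$ at arbitrarily small $\eps$. Bounds for ERM in terms of $\log|X|$ go back to~\cite{KSH}. For continuous convex problems, the separation between ERM and the best algorithm is due to~\cite{SSSS}. On the unit ball, Feldman~\cite{Feldman} proved the lower bounds $\Omega(d/\eps)$ for ERM and $\Omega(d/\eps^2)$ for uniform convergence. Carmon, Livni and Yehudayoff~\cite{CLY} proved the upper bound $\tilde O(d/\eps+1/\eps^2)$ for ERM, and Burla and Livni~\cite{BL} gave instances on which every empirical minimizer fails.

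We use several ideas from earlier papers. Splitting a convex loss into an affine part and a nonnegative remainder of small variance is the method of~\cite{CLY}. Our lower bounds use the random maxima of~\cite{Feldman} and the hidden-center testing argument of~\cite{CZMB}. They also stretch binary variables by an integer factor, as in~\cite[Lemma~E.4]{CZMB}. Enumerating the few hints that an online algorithm needs is in the spirit of Ben-David, P\'al and Shalev-Shwartz~\cite{BPS}. The cover by $2^n$ halfspaces in Section~\ref{sec:mixed} is the one behind mixed-integer optimality certificates~\cite{BOW}. The main new ingredients are Lemmas~\ref{lem:guided}, \ref{lem:partition} and~\ref{lem:code}.

\section{Preliminaries}\label{sec:prelim}

We keep the notation~\eqref{eq:notation} and write $\|\cdot\|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. Note that $s\le H\le d$ and $\sqrt s\le R$. Since $|k|\le k^2$ for integers $k$,
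\begin{equation}\label{eq:sparse}
s<d\quad\Longrightarrow\quad R^2\le2s\ \text{ and }\ \|x\|_1\le s\ \text{ for all }x\in X.
\end{equation}

For $\rho\in[0,\infty)$, let $\mathcal L_\rho$ be the class of loss maps $f:B\times\mathcal Z\to\R$, on any measurable space $\mathcal Z$, such that $f$ is measurable in $z$ and each $f(\cdot\,;z)$ is $1$-Lipschitz and $\rho$-weakly convex on $B$. In $\mathcal L_\infty$ the convexity requirement is dropped. We put
\[
\beta:=\min\{R,\rho R^2\}.
\]
For a sample $S=(z_1,\dots,z_m)\sim D^m$, let $F_S(x):=\frac1m\sum_if(x;z_i)$. Subtracting $f(0;z)$ from the loss changes neither excess losses nor empirical minimizers. Following~\cite{CZMB}, we call this \emph{anchoring}, and we assume $f(0;z)=0$ in all upper bounds.

Given $f$, consider the least $m$ for which each of the following holds with probability at least $1-\delta$ under every $D$:
\begin{enumerate}
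\item a suitable rule $A:\mathcal Z^m\to X$, independent of $D$, satisfies $F_D(A(S))\le\min_XF_D+\eps$;
\item every minimizer $\hat x$ of $F_S$ over $X$ satisfies $F_D(\hat x)\le\min_XF_D+\eps$;
\item after anchoring, $\sup_{x\in X}|F_S(x)-F_D(x)|\le\eps$.
\end{enumerate}
The suprema of these three numbers over $f\in\mathcal L_\rho$ are denoted $m_X^\star(\eps,\delta;\rho)$, $m_X^{\ERM}(\eps,\delta;\rho)$ and $m_X^{\aUC}(\eps,\delta;\rho)$. Rules are measurable, and their running time is unrestricted. The inequalities
\begin{equation}\label{eq:order}
m_X^\star(\eps,\delta;\rho)\le m_X^{\ERM}(\eps,\delta;\rho)\le m_X^{\aUC}(\eps/2,\delta;\rho)
\end{equation}
are immediate, and they also hold for each loss map separately.

\section{Weakly Convex Optimization over the Integer Points of a Ball}\label{sec:integer}

The optimal rate has three terms. They account for linear losses, for integrality and for nonconvexity. For $\lambda>0$ define
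\[
M_\lambda:=\frac{R}{\eps^2}\Big(R\log\frac1\delta+s^{3/2}\,\1\{\eps\le\lambda\sqrt s\}+\beta H\,\1\{\eps\le\lambda\beta\}\Big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C,c,c_0>0$ such that, for all $d\ge1$, $R\ge1$, $\rho\in[0,\infty]$, $0<\eps\le c_0R$ and $0<\delta\le1/4$,
\[
m_X^\star(\eps,\delta;\rho)\le CM_8.
\]
Moreover, $m_X^\star(\eps,\delta;\rho)\ge cM_{c_0}$. In particular, for convex losses and $\eps\le c_0\sqrt s$,
\[
m_X^\star(\eps,\delta;0)=\Theta\Big(\frac{R^2\log(1/\delta)+\min\{R^4,\,Rd^{3/2}\}}{\eps^2}\Big).
\]
\end{theorem}

The quantities $M_8$ and $M_{c_0}$ are equal unless $\eps$ is within a constant factor of $\sqrt s$ or of $\beta$. A term switches off at each of these two scales, and the theorem locates the switch up to a constant factor. For $\rho\ge1/R$ we have $\beta=R$ and $s^{3/2}\le RH$, so both bounds reduce to~\eqref{eq:old}.

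\begin{theorem}\label{thm:erm}
For the same range of parameters,
\begin{align*}
m_X^{\ERM}(\eps,\delta;\rho)&=\Theta\Big(\frac{R}{\eps^2}\Big(R\log\frac1\delta+s^{3/2}+(\beta+\eps)H\Big)\Big),\\
m_X^{\aUC}(\eps,\delta;\rho)&=\Theta\Big(\frac{R^2}{\eps^2}\Big(H+\log\frac1\delta\Big)\Big),
\end{align*}
with absolute implied constants. Moreover, the lower bound for ERM holds for every rule that selects an empirical minimizer.
\end{theorem}

The upper bound for anchored UC is~\cite[Theorem~4.2]{CZMB}. The other bounds are proved in Appendix~\ref{app:integer}. We outline the argument for convex losses.

Subtract from each loss a suitable tangent at the continuous population minimizer. The remainder lies in $[0,4R]$. At a nearly optimal integer point its mean is at most about the integrality gap, which is $O(\sqrt s)$. Its variance is therefore $O(R\sqrt s)$. When $s=d$, multiplying this variance by the entropy $d$ gives the term $Rd^{3/2}$.

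When $s<d$ we must also replace the entropy $H$ by $s$. Consider subgradient descent that asks for the true value of a coordinate whenever that coordinate becomes large, and then fixes it. Its iterates stay close to $X$. At most $s$ answers are nonzero, and each zero answer moves the iterate toward the target. Hence the number of questions does not depend on $d$. Run on the population objective, this procedure partitions $X$ into few pieces with small integrality gap, at every scale, and we chain over these partitions. Run on samples, it yields a short list of candidates, to which our algorithm applies ERM.

For the lower bound we take a binary code and map each codeword $y$ to $(y,\tau y)$, with $\tau$ as large as the ball allows. The second block places the resulting points at mutual distance of order $R$. Because of the first block, an integer point that is far from all of them is at distance $\Omega(\sqrt s)$ from their convex hull. The distance to this hull is then a convex penalty that forces the algorithm to choose a codeword, even if each codeword incurs a loss of order $R$ with probability of order $\sqrt s/R$. This realizes the variance $R\sqrt s$ on $e^{\Omega(s)}$ independent candidates.

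\section{Convex Optimization over the Mixed-Integer Points of a Ball}\label{sec:mixed}

Let $X_n:=B\cap(\Z^n\times\R^{d-n})$, and define $m^\star_{X_n}$ as in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:mixed}
There are absolute constants $C,c,c_0>0$ such that, for all $1\le n\le\min\{d,R^2\}$, $0<\eps\le\sqrt n$ and $0<\delta\le1/4$,
\[
m^\star_{X_n}(\eps,\delta;0)\le C\Big(\frac{R^2\log(1/\delta)+Rn^{3/2}}{\eps^2}+\frac{Rn\log(en)}{\eps}\Big).
\]
Moreover, if $\eps\le c_0\sqrt n$, then
\[
m^\star_{X_n}(\eps,\delta;0)\ge c\,\frac{R^2\log(1/\delta)+Rn^{3/2}}{\eps^2}.
\]
\end{theorem}

Neither bound depends on $d$. They match for $\eps\le c_0\sqrt n/\log(en)$, and they differ by a factor $O(\log(en))$ in the rest of the range. We do not treat mixed-integer sets with $n>R^2$.

The proof is in Appendix~\ref{app:mixed}. The algorithm runs stochastic gradient descent for each value of the integer variables and applies ERM to the outputs. The analysis divides these outputs into $2^n$ groups whose convex hulls have integrality gap at most $\eps$.

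\appendix

\section{Learning-theoretic tools}\label{app:tools}

For a function $\phi$ on $\mathcal Z$ write $P\phi:=\E_{z\sim D}\phi(z)$ and $\nu\phi:=\frac1m\sum_i\phi(z_i)-P\phi$. We use four standard results.

\begin{itemize}
\item \emph{Bernstein's inequality}~\cite[Chapter~2]{BLM}. If $|\phi|\le b$ and $P|\phi|\le a$, so that $P\phi^2\le ab$, then $|\nu\phi|\le\sqrt{2abu/m}+bu/m$ with probability at least $1-2e^{-u}$.
\item \emph{Bousquet's inequality}~\cite[Chapter~12]{BLM}. Let $Z=\max_\phi|\nu\phi|$ over a finite class with $|\phi|\le b$ and $P\phi^2\le\sigma^2$. Then $Z\le2\E Z+\sigma\sqrt{2u/m}+3bu/m$ with probability at least $1-e^{-u}$.
\item \emph{Fano's inequality} (see~\cite[Lemma~B.1]{CZMB}). Suppose a decoder recovers $w$ with probability at least $3/4$ under each of finitely many distributions $Q_w$, $w\in W$. Then $\max_w\mathrm{KL}(Q_w\|Q)\ge\frac34\log|W|-\log2$ for every distribution $Q$.
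\item \emph{Stochastic gradient descent} (SGD)~\cite{NJLS,SSSS}. Let the losses be convex and $1$-Lipschitz, let $K\subseteq B$ be nonempty, compact and convex, and let $\delta\le1/4$. Averaged projected SGD on $\lceil CR^2\eps^{-2}\log(1/\delta)\rceil$ samples returns an $\eps$-optimal point of $K$ with probability at least $1-\delta$.
\end{itemize}

We also need a count. For integers $N\ge s\ge1$, choosing absolute values and then signs gives
\begin{equation}\label{eq:count}
|\{y\in\Z^N:\|y\|_1\le s\}|\le2^s\binom{N+s}{s}\le\exp\Big(3s\log\frac{eN}{s}\Big).
\end{equation}

From now on $g$ denotes an anchored loss map in $\mathcal L_0$. We write $g_x:=g(x;\cdot)$ and $G(x):=Pg_x$, and we write $G_S$ for the empirical objective. A convex $1$-Lipschitz function $\varphi$ on $B$ extends to such a function on $\R^d$ by $x\mapsto\inf_{y\in B}\{\varphi(y)+\|x-y\|\}$. Subgradients refer to this extension, so they have norm at most one.

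The next lemma is the decomposition used in~\cite{CLY}.

\begin{lemma}\label{lem:affine}
Let $K\subseteq B$ be nonempty, compact and convex, and let $\bar x$ minimize $G$ over $K$. There is a measurable $\xi:\mathcal Z\to\R^d$ with $\|\xi\|\le1$ such that
$\ell_x:=g_{\bar x}+\langle\xi,x-\bar x\rangle$ and $\phi_x:=g_x-\ell_x$ satisfy
\[
0\le\phi_x\le4R\quad(x\in B),\qquad P\phi_x\le G(x)-\min_KG\quad(x\in K).
\]
Moreover, $\sup_{x\in B}|\nu\ell_x|$ has mean at most $3R/\sqrt m$. For $L\ge1$ it is at most $CR\sqrt{L/m}$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
Extend the losses to $\R^d$ and let $G$ be the mean of the extensions. By optimality, some $v\in\partial G(\bar x)$ satisfies $\langle v,x-\bar x\rangle\ge0$ on $K$. For a finite expectation of real-valued convex functions on $\R^d$, each subgradient is the mean of a measurable selection of subgradients~\cite{Bertsekas}. So $v=P\xi$ with $\xi(z)\in\partial g(\bar x;z)$. Convexity gives $\phi_x\ge0$, and the Lipschitz bound gives $\phi_x\le2\|x-\bar x\|\le4R$. The bound on the mean follows from $P\phi_x=G(x)-G(\bar x)-\langle v,x-\bar x\rangle$.

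Finally, $\sup_B|\nu\ell_x|\le|\nu g_{\bar x}|+2R\|\nu\xi\|$, where $\E|\nu g_{\bar x}|^2\le R^2/m$ and $\E\|\nu\xi\|^2\le1/m$. The tail bound follows from the bounded differences inequality, since $|\ell_x|\le3R$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $Y$ be finite, let $(\phi_x)_{x\in Y}$ be measurable functions, and let $\pi_0,\dots,\pi_J:Y\to Y$ be maps with $\pi_J$ the identity. Put $h_j:=\log|\pi_j(Y)|$, $h_{-1}:=0$ and $\phi_{\pi_{-1}x}:=0$. Suppose that, for all $x$ and $0\le j\le J$,
\[
|\phi_{\pi_jx}-\phi_{\pi_{j-1}x}|\le b_j,\qquad P|\phi_{\pi_jx}-\phi_{\pi_{j-1}x}|\le a_j(x).
\]
Let $L\ge1$ and $u_j:=h_j+h_{j-1}+j+L+2$. With probability at least $1-e^{-L}$,
\[
|\nu\phi_x|\le\sum_{j=0}^J\Big(\sqrt{\frac{2a_j(x)b_ju_j}{m}}+\frac{b_ju_j}{m}\Big)\qquad\forall x\in Y.
\]
\end{lemma}

\begin{proof}
There are at most $e^{h_j+h_{j-1}}$ distinct increments at level $j$. Apply Bernstein's inequality to each, with $u=u_j$ and with $a$ equal to its $L_1(D)$ norm. The total failure probability is at most $\sum_{j\ge0}2e^{-j-L-2}\le e^{-L}$. The increments sum to $\phi_x$.
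\end{proof}

\section{Proofs for optimization over the integer points}\label{app:integer}

In this appendix $\Delta(x):=G(x)-\min_XG$.

\subsection{Guided descent and a deviation bound}

Assume $s<d$. Fix $0<\alpha\le1$, and put $T:=\lceil\alpha^{-2}\rceil$ and $\eta:=R/\sqrt T$. Let $\varphi_1,\dots,\varphi_T$ be convex and $1$-Lipschitz on $B$, and let $\Pi_K$ denote Euclidean projection onto $K$.

\emph{Guided descent} with target $u\in X$ starts from $I=\emptyset$, $K=\{x\in B:\|x\|_1\le s\}$ and $w=0$. In round $t=1,\dots,T$ it does the following.
\begin{enumerate}
\item While some $i\notin I$ has $|w_i|>\alpha^2$, take the least such $i$ and \emph{query} $u_i$. Add $i$ to $I$, replace $K$ by $K\cap\{x:x_i=u_i\}$, and replace $w$ by $\Pi_K(w)$.
\item Put $w^t:=w$. Output the vector $y^t$ that equals $u$ on $I$ and is zero elsewhere.
\item Replace $w$ by $\Pi_K(w^t-\eta\xi^t)$, where $\xi^t$ is the subgradient of $\varphi_t$ at $w^t$ of least norm.
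\end{enumerate}
By~\eqref{eq:sparse}, $K$ always contains $u$. Each $y^t$ lies in $X$ and depends only on $u$ and $\varphi_1,\dots,\varphi_{t-1}$. Let $K_u$ be the final value of $K$.

\begin{lemma}\label{lem:guided}
For every $u\in X$ and every $x\in K_u$,
\[
\frac1T\sum_{t=1}^T\big(\varphi_t(y^t)-\varphi_t(x)\big)\le2\alpha R.
\]
Moreover, for fixed $\varphi_1,\dots,\varphi_T$, the tuple $(y^1,\dots,y^T,K_u)$ takes at most $\exp(Cs\log(e/\alpha))$ values as $u$ ranges over $X$.
\end{lemma}

\begin{proof}
Let $x\in K_u$. It lies in every set onto which we project, so each projection satisfies
\[
\|\Pi_K(w)-x\|^2\le\|w-x\|^2-\|\Pi_K(w)-w\|^2.
\]
Let $N_0$ be the number of queries with answer zero. Each of them moves $w$ by more than $\alpha^2$. Step~3 increases $\|w-x\|^2$ by at most $\eta^2-2\eta\langle\xi^t,w^t-x\rangle$. Initially $\|w-x\|^2\le R^2$, so
\begin{equation}\label{eq:potential}
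\alpha^4N_0+2\eta\sum_{t=1}^T\langle\xi^t,w^t-x\rangle\le R^2+\eta^2T=2R^2.
\end{equation}
By convexity, $\sum_t(\varphi_t(w^t)-\varphi_t(x))\le R\sqrt T\le\alpha RT$. In step~2 we have $w^t\in K$, so $w^t$ agrees with $y^t$ on $I$. Its other coordinates are at most $\alpha^2$ in absolute value. Hence
\[
\|w^t-y^t\|^2\le\alpha^2\|w^t\|_1\le\alpha^2s\le\alpha^2R^2,
\]
and the first claim follows from the Lipschitz bound.

Each inner product in~\eqref{eq:potential} is at least $-2R$. Using $R^2\le2s$ and $T\le2\alpha^{-2}$, we get
\[
\alpha^4N_0\le2R^2+4R^2\sqrt T\le17s/\alpha.
\]
At most $s$ answers are nonzero, so there are at most $N:=\lfloor18s\alpha^{-5}\rfloor$ queries. List the answers in order and pad the list with zeros. This gives a vector in $\Z^N$ of $\ell_1$ norm at most $s$. The procedure is deterministic and sees $u$ only through the answers, so this vector determines the run. Now apply~\eqref{eq:count}.
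\end{proof}

The next lemma shows that the losses of nearly optimal points have dimension-free entropy in $L_1(D)$.

\begin{lemma}\label{lem:partition}
Let $s<d$ and $0<\alpha\le1$. For every $D$ there is a partition of $X$ into at most $\exp(Cs\log(e/\alpha))$ cells such that any $x,y$ in the same cell satisfy
\[
P|g_x-g_y|\le\Delta(x)+\Delta(y)+6\alpha R.
\]
\end{lemma}

\begin{proof}
Run guided descent with $\varphi_t=G$ for all $t$, and group the targets $u\in X$ according to $K_u$. By Lemma~\ref{lem:guided} there are at most $\exp(Cs\log(e/\alpha))$ groups. Fix a group and let $K$ be its set, which contains the group. Since every $y^t$ lies in $X$, the same lemma gives $\min_KG\ge\min_XG-2\alpha R$. Apply Lemma~\ref{lem:affine} to $K$. Then $P\phi_x\le\Delta(x)+2\alpha R$ for every $x$ in the group.

Let $I':=\{i:P\xi_i^2>\alpha^2/s\}$. Since $\sum_iP\xi_i^2\le1$, we have $|I'|\le s/\alpha^2$. Split the group according to the coordinates of $x$ in $I'$. By~\eqref{eq:count} this creates at most $\exp(3s\log(e/\alpha^2))$ cells. If $x,y$ are in one cell, then $x-y$ vanishes on $I'$, so
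\[
P|\langle\xi,x-y\rangle|\le\|x-y\|_1\frac{\alpha}{\sqrt s}\le2\alpha\sqrt s\le2\alpha R.
\]
The claim follows from $|g_x-g_y|\le\phi_x+\phi_y+|\langle\xi,x-y\rangle|$.
\end{proof}

\begin{proposition}\label{prop:deviation}
There is an absolute constant $C_0$ with the following property. Let $0<\eps\le\gamma\le R$ and $L\ge1$, and fix a nonempty $Y\subseteq X$. Put $h:=d$ if $s=d$, and $h:=\log|Y|$ if $s<d$. If
\[
m\ge C_0\frac{R}{\eps^2}\big(RL+s^{3/2}+\gamma h\big),
\]
then, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:deviation}
|\nu g_x|\le\frac{\eps}{32}\,\omega(x)\quad\forall x\in Y,\qquad\text{where }\omega(x):=\sqrt{1+\Delta(x)/\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
We may take $C_0\ge1$. It suffices to prove $|\nu g_x|\le C\eps\,\omega(x)/\sqrt{C_0}$ with $C$ independent of $C_0$. In each case below we choose partitions of $Y$ at levels $j=0,\dots,J$, the last one into singletons. In each cell we fix a point that minimizes $\Delta$, and $\pi_jx$ is the point fixed in the level-$j$ cell of $x$. Thus $\Delta(\pi_jx)\le\Delta(x)$.

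\smallskip\noindent\emph{The case $s=d$.}
Rounding each coordinate toward zero maps $B$ into $X$ and moves a point by at most $\sqrt d$. Hence $\min_XG\le\min_BG+\sqrt d$. Lemma~\ref{lem:affine} with $K=B$ gives $g_x=\ell_x+\phi_x$, where $\phi_x\ge0$ is $2$-Lipschitz in $x$ and $P\phi_x\le\Delta(x)+\sqrt d$. It also gives $\sup_x|\nu\ell_x|\le C\eps/\sqrt{C_0}$ with probability at least $1-e^{-L}$.

By the volume bound for nets, $Y$ can be partitioned into at most $(1+2^{j+1})^d$ cells of diameter at most $2^{1-j}R$. Use this partition at level $j$, and take $J$ with $2^{1-J}R<1$. Lemma~\ref{lem:chain} applies to $(\phi_x)$ with
\[
b_j=12\cdot2^{-j}R,\qquad a_j(x)=2(\Delta(x)+\sqrt d),\qquad u_j\le C(j+1)(d+L).
\]
The resulting series converge. So, with probability at least $1-e^{-L}$, all $x\in Y$ satisfy
\[
|\nu\phi_x|\le C\sqrt{\frac{R(\Delta(x)+\sqrt d)(d+L)}{m}}+\frac{CR(d+L)}{m}.
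\]
Since $\Delta(x)+\sqrt d\le3R$,
\[
(\Delta(x)+\sqrt d)(d+L)\le3RL+d^{3/2}+\Delta(x)d\le3\omega(x)^2(RL+d^{3/2}+\gamma d).
\]
Also $\eps(d+L)\le\gamma d+RL$. The two terms are therefore at most $C\eps\,\omega(x)/\sqrt{C_0}$ and $C\eps/C_0$.

\smallskip\noindent\emph{The case $s<d$.}
Let $J:=1+\lceil\log_2(R/\gamma)\rceil$, so that $\gamma/4\le2^{-J}R\le\gamma/2$. At level $j<J$ use Lemma~\ref{lem:partition} with $\alpha=2^{-j}$, restricted to $Y$. For $1\le j\le J$, comparing both functions with $g_x$ gives
\[
P|g_{\pi_jx}-g_{\pi_{j-1}x}|\le4\Delta(x)+18\cdot2^{-j}R\le18\cdot2^{-j}R\,\omega(x)^2=:a_j(x),
\]
where we used $2^{-j}R\ge\gamma/4$. The same formula for $a_j$ is valid at $j=0$, because $|g_x|\le R$. Apply Lemma~\ref{lem:chain} to $(g_x)$, with $b_j=2R$ and $u_j\le C(j+1)(s+L)+h\1\{j=J\}$. With probability at least $1-e^{-L}$, all $x\in Y$ satisfy
\[
|\nu g_x|\le C\omega(x)\sqrt{\frac{R^2(s+L)+R\gamma h}{m}}+\frac{CR\,(J^2(s+L)+h)}{m}.
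\]
By~\eqref{eq:sparse}, $Rs\le\sqrt2\,s^{3/2}$, so the first term is at most $C\eps\,\omega(x)/\sqrt{C_0}$. Since $J^2\le CR/\eps$, the second is at most $CR(R(s+L)+\eps h)/(\eps m)\le C\eps/C_0$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $Y$ be a finite set of feasible points on which~\eqref{eq:deviation} holds with $\gamma=\eps$. If some $y\in Y$ has $\Delta(y)\le\eps/8$, then every minimizer $\hat y$ of $G_S$ over $Y$ has $\Delta(\hat y)\le\eps/4$.
\end{lemma}

\begin{proof}
Since $\omega\le1+\Delta/\eps$,
\[
\Delta(\hat y)\le\Delta(y)+|\nu g_y|+|\nu g_{\hat y}|\le\frac\eps8+\frac{\eps}{32}\cdot\frac{17}{8}+\frac{\Delta(\hat y)}{32}.
\]
Rearranging proves the claim.
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:erm}}

The bound for anchored UC holds for all of $\mathcal L_\infty$ by~\cite[Theorem~4.2]{CZMB}. If $\rho\ge1/R$, then $\beta=R$, and the other upper bounds follow from it by~\eqref{eq:order}.

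Let $\rho<1/R$, so that $\beta=\rho R^2$. Given an anchored $f\in\mathcal L_\rho$, put
\[
g(x;z):=\tfrac12f(x;z)+\tfrac\rho4\|x\|^2.
\]
This loss is anchored, convex and $1$-Lipschitz on $B$, and $F_S(x)-F_D(x)=2\nu g_x$. Write $\mathcal E(x):=F_D(x)-\min_XF_D$. Since $0\le2G-F_D\le\beta/2$,
\begin{equation}\label{eq:compare}
|\mathcal E(x)-2\Delta(x)|\le\beta/2\qquad\forall x\in X.
\end{equation}

\smallskip\noindent\emph{ERM.}
Apply Proposition~\ref{prop:deviation} with $Y=X$, $\gamma=\max\{\beta,\eps\}$ and $L=\log(2/\delta)$. By~\eqref{eq:count}, $h\le3H$, so the sample size has the order stated in Theorem~\ref{thm:erm}. By~\eqref{eq:compare}, $\omega(x)\le\frac54+\mathcal E(x)/(2\eps)$. Let $x^\star$ minimize $F_D$ over $X$. On the event~\eqref{eq:deviation}, every empirical minimizer $\hat x$ satisfies
\[
\mathcal E(\hat x)\le2|\nu g_{\hat x}|+2|\nu g_{x^\star}|\le\frac{5\eps}{32}+\frac{\mathcal E(\hat x)}{32},
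\]
so $\mathcal E(\hat x)\le\eps$.

\smallskip\noindent\emph{The best algorithm when $\eps\le\beta$.}
Here $(\beta+\eps)H\le2\beta H$. If $\eps>8\sqrt s$, then also $s^{3/2}\le\beta H$. So the ERM bound is at most $CM_8$.

In the two remaining cases $\beta<\eps$. By~\eqref{eq:compare}, a point $x\in X$ with $\Delta(x)\le\eps/4$ is then $\eps$-optimal for $F_D$.

\smallskip\noindent\emph{The best algorithm when $\beta<\eps$ and $s=d$.}
If $\eps\le8\sqrt d$, then $(\beta+\eps)H\le16d^{3/2}$, and ERM again suffices. Otherwise run SGD on $g$ over $B$ to accuracy $\eps/8$, and round the output toward zero. The result has $\Delta\le\eps/8+\sqrt d\le\eps/4$.

\smallskip\noindent\emph{The best algorithm when $\beta<\eps$ and $s<d$.}
Here $\eps\le R\le8\sqrt s$, so $M_8$ includes the term $s^{3/2}$. Let $\alpha:=\eps/(32R)$ and $T:=\lceil\alpha^{-2}\rceil$. Draw $\lceil\log_2(2/\delta)\rceil$ independent batches of $T$ samples. On each batch run guided descent with $\varphi_t=g(\cdot\,;z_t)$, once for every target $u\in X$. Let $Y$ be the set of all outputs. This stage uses $O(R^2\log(1/\delta)/\eps^2)$ samples, and Lemma~\ref{lem:guided} gives
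\begin{equation}\label{eq:list}
\log|Y|\le C\Big(s\log\frac{eR}{\eps}+\log\frac1\delta\Big).
\end{equation}

Fix a minimizer $u$ of $G$ over $X$, and consider the run with this target on one batch. The output $y^t$ is independent of $z_t$. Taking expectations in Lemma~\ref{lem:guided} with $x=u$ gives
\[
\E\Big[\frac1T\sum_t\Delta(y^t)\Big]\le2\alpha R=\frac{\eps}{16}.
\]
Since $\Delta\ge0$ on $X$, Markov's inequality shows that some $y^t$ has $\Delta(y^t)\le\eps/8$ with probability at least $1/2$. The batches are independent, so $Y$ contains such a point with probability at least $1-\delta/2$.

Now draw a fresh sample $S$ and return a minimizer of $G_S$ over $Y$. Conditionally on $Y$, apply Proposition~\ref{prop:deviation} with $\gamma=\eps$ and $L=\log(4/\delta)$. By Lemma~\ref{lem:select}, the output has $\Delta\le\eps/4$ with overall probability at least $1-\delta$. Finally, $\eps\log(eR/\eps)\le R\le\sqrt{2s}$, so~\eqref{eq:list} gives $\eps\log|Y|\le C(s^{3/2}+RL)$. The fresh sample can therefore be taken of size at most $CM_8$. \qed

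\subsection{Codes and a testing lower bound}

In this subsection $d\ge128$ and $k:=\lceil s/64\rceil$. Then $k\le s\le R^2$. Also $k\le3d/128$, so $d/(2k)\ge16$.

\begin{lemma}\label{lem:code}
Let $q$ be an integer with $16\le q\le d/(2k)$. There are $W\subseteq X$ and $r$ with $\max\{R/2,\sqrt k\}\le r\le R$ such that:
\begin{enumerate}
\item $|W|\ge\max\{16,q^{k/4}\}$;
\item all points of $W$ have norm $r$, and distinct points are at distance at least $r$;
\item $\displaystyle\dist(x,\conv W)\ge\frac{\sqrt{k/q}}{4r}\,\dist(x,W)$ for every $x\in\Z^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the $q$ constant words in $[q]^k$ to a maximal code with pairwise Hamming distances at least $k/2$. A Hamming ball of radius $k/2$ has at most $2^kq^{k/2}\le q^{3k/4}$ words, so the code has at least $q^{k/4}$ words. Replace each letter by the corresponding unit vector of $\R^q$. This gives a set $\mathcal C\subseteq\{0,1\}^{kq}$ of vectors with $k$ ones, in which distinct $v,v'$ satisfy
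\[
k\le\|v-v'\|_1=\|v-v'\|^2\le2k.
\]
Let $\tau\ge0$ be the largest integer with $(1+\tau^2)k\le R^2$, and put
\[
r:=\sqrt{(1+\tau^2)k},\qquad W:=\{(v,\tau v,0):v\in\mathcal C\}\subseteq\Z^d.
\]
Since $1+(\tau+1)^2\le3(1+\tau^2)$, maximality of $\tau$ gives $r^2\ge R^2/3$. The first two properties follow. Note also that $W$ has diameter at most $\sqrt2\,r$.

For the third, let $\bar x=\sum_v\lambda_v(v,\tau v,0)$ be the point of $\conv W$ nearest to $x$, and put $a:=\|x-\bar x\|$. Let $y$ and $\bar y$ consist of the first $kq$ coordinates of $x$ and $\bar x$. Let $v^0\in\mathcal C$ be nearest to $y$ in $\ell_1$, so that $\|y-v\|_1\ge k/2$ for all other $v\in\mathcal C$. Because $y_i$ is an integer, $t\mapsto|y_i-t|$ is affine on $[0,1]$. Therefore
\[
(1-\lambda_{v^0})\frac k2\le\sum_v\lambda_v\|y-v\|_1=\|y-\bar y\|_1\le\sqrt{kq}\,a.
\]
Since $r\sqrt{q/k}\ge1$, we conclude that
\[
\|x-(v^0,\tau v^0,0)\|\le a+(1-\lambda_{v^0})\sqrt2\,r\le\big(1+2\sqrt2\,r\sqrt{q/k}\big)a\le4r\sqrt{q/k}\,a.\qedhere
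\]
\end{proof}

Given such a set $W$, define as in~\cite{Feldman}
\[
\psi_w(x):=\frac12\max\Big\{0,\frac{\langle w,x\rangle}{r}-\frac r2\Big\},\qquad
\Psi(x;V):=\max_{w\in V}\psi_w(x)\quad(V\subseteq W),
\]
with $\Psi(x;\emptyset):=0$. These functions are nonnegative, convex and $\frac12$-Lipschitz. Distinct points of $W$ have inner product at most $r^2/2$. Hence $\Psi(w;V)=\frac r4\1\{w\in V\}$ for $w\in W$. Also $\Psi(0;V)=0$.

\begin{lemma}\label{lem:testing}
Let $0<p\le1/2$. Let $\zeta:B\to\R$ be $\frac12$-Lipschitz and $\rho$-weakly convex. Suppose that $\zeta=0$ on $W$ and $\zeta(x)\ge\frac p2\dist(x,W)$ on $X$. Then $f(x;V):=\zeta(x)+\Psi(x;V)$ belongs to $\mathcal L_\rho$. If $\eps\le pr/16$, any rule that is $\eps$-optimal for $f$ with probability at least $3/4$ under every distribution needs
\[
m\ge\frac{pr^2\log|W|}{256\,\eps^2}.
\]
\end{lemma}

\begin{proof}
Membership in $\mathcal L_\rho$ is clear. Put $\theta:=8\eps/r\le p/2$. Under $D_0$, each point of $W$ belongs to $V$ independently with probability $p$. For $u\in W$, define $D_u$ in the same way, except that $u$ has probability $p-\theta$. Then $F_{D_u}(u)=pr/4-2\eps$.

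Suppose that $x\in X$ has a nearest point $w\ne u$ in $W$. Then
\[
F_{D_u}(x)\ge\zeta(x)+p\,\psi_w(x)\ge\frac p2\|x-w\|+p\Big(\frac r4-\frac{\|x-w\|}{2}\Big)=\frac{pr}{4},
\]
so $x$ is not $\eps$-optimal. Mapping the output of a successful rule to a nearest point of $W$ therefore recovers $u$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\mathrm{KL}(D_u^m\|D_0^m)\le\frac{m\theta^2}{p(1-p)}\le\frac{128\,m\eps^2}{pr^2}.
\]
By Fano's inequality and $|W|\ge16$, the right-hand side is at least $\frac12\log|W|$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:erm}}

Take $c_0:=2^{-11}$. Each sample complexity is a supremum over loss maps, so it suffices to prove each term separately.

\smallskip\noindent\emph{Confidence term.}
This is the coin test of~\cite[Appendix~C]{CZMB}. Let $f(x;z)=-zx_1$, where $z\in\{\pm1\}$ has mean $\theta$ or $-\theta$, with $\theta:=4\eps/R$. The optimal value is $-\theta\lfloor R\rfloor\le-2\eps$, so the first coordinate of an $\eps$-optimal point reveals the sign of the mean. Deciding this sign with error at most $\delta\le1/4$ takes $c\theta^{-2}\log(1/\delta)$ samples~\cite[Lemmas~B.1 and~B.2]{CZMB}. By~\eqref{eq:order}, all three sample complexities are at least $cR^2\log(1/\delta)/\eps^2$.

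If $d<128$, then $H\le128$ and $s^{3/2}\le128R$, so this term dominates all the others. From now on $d\ge128$.

\smallskip\noindent\emph{Integrality term.}
Let $\eps\le c_0\sqrt s$. Use Lemma~\ref{lem:code} with $q=16$, and put
\[
\zeta(x):=\tfrac12\dist(x,\conv W),\qquad p:=\frac{\sqrt k}{16r}.
\]
The function $\zeta$ is convex, and it satisfies the hypotheses of Lemma~\ref{lem:testing} by the third property of $W$. We have $pr\ge\sqrt s/128\ge16\eps$, $r\ge R/2$ and $\log|W|\ge k\log2\ge cs$. Hence $m_X^\star(\eps,\delta;\rho)\ge cRs^{3/2}/\eps^2$ for every $\rho\ge0$.

\smallskip
For the remaining terms, use Lemma~\ref{lem:code} with $q=\lfloor d/(2k)\rfloor$. Then $q\ge16$ and $q\ge d/(4s)$, so $q^2\ge ed/s$ and
\[
\log|W|\ge\frac k4\log q\ge\frac{H}{512}.
\]

\smallskip\noindent\emph{Nonconvexity term.}
Let $\eps\le\beta/640$, which includes the case $\eps\le c_0\beta$. Put
\[
\zeta(x):=\frac{\beta}{10R^2}\Big(r^2-\|x\|^2+3R\dist(x,\conv W)\Big),\qquad p:=\frac{\beta}{20R}.
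\]
This function vanishes on $W$. It is $\frac12$-Lipschitz on $B$ because $\beta\le R$, and it is $\rho$-weakly convex because $\beta\le\rho R^2$. For a convex combination $\bar x=\sum_w\lambda_ww$,
\[
r^2-\|\bar x\|^2=\frac12\sum_{w,w'}\lambda_w\lambda_{w'}\|w-w'\|^2
\ge\frac r2\sum_{w,w'}\lambda_w\lambda_{w'}\|w-w'\|
\ge\frac r2\sum_w\lambda_w\|w-\bar x\|.
\]
Thus $r^2-\|x\|^2-\frac r2\dist(x,W)$ is nonnegative on $\conv W$. It is also $3R$-Lipschitz on $B$. It follows that
\[
\zeta(x)\ge\frac{\beta r}{20R^2}\dist(x,W)\ge\frac p2\dist(x,W)\qquad\forall x\in B.
\]
Since $pr\ge\beta/40\ge16\eps$, Lemma~\ref{lem:testing} gives $m_X^\star(\eps,\delta;\rho)\ge cR\beta H/\eps^2$. This completes the proof of Theorem~\ref{thm:main}.

\smallskip\noindent\emph{ERM.}
Consider the convex loss
\[
f(x;V):=\frac{\eps}{2R}\dist(x,\conv W)+\Psi(x;V),
\]
where each point of $W$ belongs to $V$ independently with probability $p:=8\eps/r\le1/2$. Then $F_D=2\eps$ on $W$ and $F_D(0)\le\eps/2$, so no point of $W$ is $\eps$-optimal.

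Let $m\le\log|W|/(2p)$. A given $w$ is absent from all $m$ sampled sets with probability $(1-p)^m\ge e^{-2pm}\ge1/|W|$. These events are independent, so some $w$ is absent with probability at least $1-1/e$. In that case $\min_XF_S=0$. Every empirical minimizer then lies in $\conv W\cap\Z^d$, which equals $W$ by Lemma~\ref{lem:code}. Hence every selection rule needs more than $\log|W|/(2p)\ge cRH/\eps$ samples.

A selection rule is an algorithm, so the bound $cM_{c_0}$ applies to it too. If $\eps>c_0\sqrt s$ then $s^{3/2}\le\eps H/c_0$, and if $\eps>c_0\beta$ then $\beta H\le\eps H/c_0$. Any term missing from $M_{c_0}$ is therefore covered by $RH/\eps$. This gives the stated bound.

\smallskip\noindent\emph{Anchored UC.}
Take the loss $\zeta+\Psi$ from the nonconvexity term, with $\beta=R$ and accuracy $2\eps\le R/640$. By~\eqref{eq:order}, anchored UC to accuracy $\eps$ needs $cR^2H/\eps^2$ samples for this loss. The deterministic term $\zeta$ cancels in $F_S-F_D$. The same bound therefore holds for the convex loss $\Psi$, which lies in every $\mathcal L_\rho$. \qed

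\section{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}

Write points as $x=(u,v)\in\R^n\times\R^{d-n}$. Let $g=f$ be anchored and convex, and in this appendix put $\Delta(x):=G(x)-\min_{X_n}G$ and $\omega(x):=\sqrt{1+\Delta(x)/\eps}$.

\smallskip\noindent\emph{The algorithm.}
Draw $\lceil CR^2\eps^{-2}\log(2/\delta)\rceil$ samples. For each $u\in\Z^n$ with $\|u\|\le R$, run SGD on these same samples over the fiber $B\cap(\{u\}\times\R^{d-n})$. Let $Y$ be the set of outputs. We need success only on the fiber of one fixed optimum. So, with probability at least $1-\delta/2$, some $y\in Y$ has $\Delta(y)\le\eps/8$.

The unit cubes centered at the points $u$ have disjoint interiors and lie in a ball of radius $3R/2$. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence
\[
\log|Y|\le n\log\frac{7R}{\sqrt n}=n\log(7n)+n\log\frac{R}{n^{3/2}}\le2n\log(en)+\frac{R}{\eps},
\]
where we used $\log t\le t$ and $\eps\le\sqrt n$. Let $L:=\log(8/\delta)$ and let $C_0$ be a large absolute constant. Within the budget stated in the theorem, we can draw a fresh sample $S$ of size
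\begin{equation}\label{eq:mixedm}
m\ge C_0\frac{R}{\eps^2}\big(RL+n^{3/2}+\eps\log|Y|\big).
\end{equation}
Return a minimizer of $G_S$ over $Y$. The proof of Lemma~\ref{lem:select} applies unchanged. So it suffices to show, conditionally on $Y$, that $|\nu g_x|\le\eps\,\omega(x)/32$ on $Y$ with probability at least $1-4e^{-L}$.

\smallskip\noindent\emph{A partition with small integrality gap.}
We use Doignon's theorem~\cite{Doignon}: if finitely many convex sets in $\R^n$ have no common integer point, then some $2^n$ or fewer of them have none. Let
\[
Q:=\{u\in\R^n:\text{ some }(u,v)\in B\text{ has }\Delta(u,v)\le-\eps\}.
\]
This set is compact and convex, and it contains no integer point.

Suppose that $Q\ne\emptyset$. Take the halfspaces defining $[-R,R]^n$. For each integer point of this cube, add a closed halfspace that contains $Q$ but not that point. All these halfspaces contain $Q$, and they have no common integer point. By Doignon's theorem, the complements of at most $2^n$ of them cover $\Z^n$. These complements are convex and disjoint from $Q$. Assign each $(u,v)\in Y$ to a complement that contains $u$. We obtain a partition of $Y$ into at most $2^n$ nonempty sets $Y_a$ with
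\[
\min_{\conv Y_a}G\ge\min_{X_n}G-\eps.
\]
If $Q=\emptyset$, the partition with one part has this property.

\smallskip\noindent\emph{The deviation bound.}
Apply Lemma~\ref{lem:affine} to $B$, giving $\ell_x,\phi_x$, and to each $\conv Y_a$, giving $\ell^a_x,\phi^a_x$. Rounding $u$ toward zero shows that $\min_{X_n}G\le\min_BG+\sqrt n$. So, for $x\in Y_a$,
\[
P\phi_x\le\Delta(x)+\sqrt n\le\sqrt n\,\omega(x)^2,\qquad P\phi^a_x\le\Delta(x)+\eps=\eps\,\omega(x)^2.
\]
We bound the three terms of $g_x=\ell_x+(\ell^a_x-\ell_x)+\phi^a_x$ in turn.

First, Lemma~\ref{lem:affine} gives $\sup_x|\nu\ell_x|\le CR\sqrt{L/m}$ with probability at least $1-e^{-L}$.

Second, for $x\in Y_a$ put $\chi_x:=(\ell^a_x-\ell_x)/\omega(x)=(\phi_x-\phi^a_x)/\omega(x)$. The first expression and $\omega\ge1$ give $\E\max_{x\in Y_a}|\nu\chi_x|\le6R/\sqrt m$. The second expression gives $|\chi_x|\le4R$ and
\[
P\chi_x^2\le\frac{4R\,(P\phi_x+P\phi^a_x)}{\omega(x)^2}\le8R\sqrt n.
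\]
Apply Bousquet's inequality to each part with failure probability $e^{-n-L}$. With probability at least $1-e^{-L}$,
\[
\max_{x\in Y}|\nu\chi_x|\le C\Big(\frac{R}{\sqrt m}+\sqrt{\frac{R\sqrt n\,(n+L)}{m}}+\frac{R(n+L)}{m}\Big).
\]

Third, apply Bernstein's inequality to each point of $Y$. With probability at least $1-2e^{-L}$, for all $a$ and all $x\in Y_a$,
\[
|\nu\phi^a_x|\le C\omega(x)\sqrt{\frac{R\eps(\log|Y|+L)}{m}}+\frac{4R(\log|Y|+L)}{m}.
\]

By~\eqref{eq:mixedm} and $\eps\le\sqrt n\le R$, each of the three terms contributes at most $C\eps\,\omega(x)/\sqrt{C_0}$ to $|\nu g_x|$. Taking $C_0$ large proves the upper bound.

\smallskip\noindent\emph{Lower bound.}
The projection of $X_n$ onto its first $n$ coordinates is the set of integer points in the $n$-dimensional ball of radius $R$. For losses that depend only on $u$, the two optimization problems are the same. Apply Theorem~\ref{thm:main} in dimension $n$ with $\rho=0$, where $s=n$. \qed

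\end{document}
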